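# Minimal Depth and Exact Approximation Rate of the Neural Inverse Transform Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistically normalized network (PNN) represents a conditional density as the normalized derivative of a sigmoid network with positive weights. Li and Kluger (2022) introduced the model and stated that it is a universal approximator, with no bound on depth or width. We determine the depth that is needed and the accuracy that a given width provides. For positive $\beta$-Hölder conditional densities of $d\ge3$ variables, the worst-case error of two hidden layers of width $N$ has exact order $(N^2\log N)^{-\beta/d}$. This holds for every $\beta>0$ and in every $L^p$ norm, including the uniform norm, and the lower bound allows weights of any size. For $d\le2$ the uniform error has order $N^{-\beta}$ up to logarithms. One hidden layer is not universal when $d\ge2$. The exact order carries over to autoregressive joint densities.

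## 1 Introduction

A neural density model must be nonnegative and integrate to one. The Neural Inverse Transform Sampler (NITS) of Li and Kluger (2022) meets both requirements by differentiating a network with positive weights and dividing by its total increment. Positivity is a strong constraint. Every unit is increasing in every input, including the conditioning variables, on which the target may depend in any way.

The main theorem of Li and Kluger says that these networks nevertheless approximate every positive differentiable conditional density on a cube. A corollary gives $L^1$ approximation of autoregressive joint densities. Neither statement bounds the size of the network. The proof also leaves two points open: it fixes the step of a difference quotient before choosing the network on which that step depends, and it does not treat the conditioning variables. Nothing below relies on it.

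**Our Contributions** We prove that two hidden layers suffice and that one does not. For two hidden layers of width $N$ and $d\ge3$, we prove matching upper and lower bounds of order $(N^2\log N)^{-\beta/d}$. This is the optimal order for unconstrained ReLU networks of sufficiently large fixed depth. Here it is attained with two hidden layers, with positive weights, and for the derivative of the network. For $d\le2$ we determine the exponent but leave a logarithmic gap.

## 2 Probabilistically Normalized Networks

### 2.1 The Model

Rescale the support to $I=[0,1]$ and put $k=d-1$. The modeled variable is $x\in I$ and the conditioning variable is $y\in I^k$. Let $\sigma(t)=1/(1+e^{-t})$. A **PNN of width $N$** with two hidden layers is

$$F_\theta=\sum_{j=1}^N a_j\sigma(z_j),\qquad z_j=b_j+\sum_{i=1}^N w_{ji}\sigma(\ell_i),\qquad \ell_i=u_ix+v_i\cdot y+c_i .$$

The biases $b_j,c_i$ are real. All $a_j,w_{ji},u_i$ and all entries of $v_i$ are positive, and $\sum_j a_j=1$. The induced conditional density is

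$$\nu_\theta(x|y)=\frac{\partial_xF_\theta(x,y)}{F_\theta(1,y)-F_\theta(0,y)} .$$

As in the theorem of Li and Kluger, $\theta$ is a single parameter vector. We do not use the separate weight model that their implementation adds.

### 2.2 The Targets

Write $\beta=r+\alpha$ with $r\ge0$ an integer and $0<\alpha\le1$. The $C^\beta$ norm is the maximum of the uniform norms of the derivatives of order at most $r$ and the $\alpha$-Hölder seminorms of those of order $r$. Fix $M\ge2$ and let

$$\mathcal H_d=\Big\{\nu:\ \|\nu\|_{C^\beta(I^d)}\le M,\quad \nu\ge 1/M,\quad \int_0^1\nu(x|y)\,dx=1\ \text{ for all }y\Big\}.$$

The quantity of interest is

$$E_p(N)=\sup_{\nu\in\mathcal H_d}\ \inf_\theta\ \|\nu_\theta-\nu\|_{L^p(I^d)},$$

where $\theta$ ranges over all PNNs of width $N$ with two hidden layers. Throughout, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d,\beta,M$.

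## 3 The Expressiveness of NITS

### 3.1 A PNN Can Imitate a Gated Mixture of Logistics

Say that a linear space $V$ of continuous functions on $I^k$ has **cost** $m$ if the following holds. For every finite subset of $V$ and every $\eta>0$, there are $m$ units $\sigma(v\cdot y+c)$ with $v\ge0$ whose span, together with the constants, contains a uniform $\eta$-approximation to each member of the subset. Costs add when spaces are added.

Normalization cancels any factor that depends only on $y$. This removes the sign constraint from the gates of a mixture.

**Lemma 1.** *Let $H_1,\dots,H_n$ lie in a space of cost $m$. Let $\varphi_1,\dots,\varphi_n$ be nonzero nonnegative combinations of the same $m'$ functions $\sigma'(ux+c)$, $u>0$. Put $f(x,y)=\sum_j\varphi_j(x)e^{H_j(y)}$. Then $f/\int_0^1f\,dx$ is a uniform limit of densities of PNNs with two hidden layers of width $\max(m+m',n)$.*

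Polynomial gates are cheap, even in directions with mixed signs.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_n$ be any linear forms on $\mathbb R^k$. The polynomials of degree at most $D$ in each of $\lambda_1(y),\dots,\lambda_n(y)$ form a space of cost $(D+1)^n$.*

### 3.2 Two Hidden Layers Attain a Sharp Rate

**Theorem 1.** *(Approximation rate of PNNs with two hidden layers) Let $\beta>0$, $1\le p\le\infty$, and let $N$ be sufficiently large.*

1. *If $d\ge3$, then*
$$c\,(N^2\log N)^{-\beta/d}\le E_p(N)\le C\,(N^2\log N)^{-\beta/d}.$$
2. *If $d=2$, then $c\,(N^2\log N)^{-\beta/2}\le E_p(N)\le CN^{-\beta}$.*
3. *If $d=1$, then $c\,(N\log^2N)^{-\beta}\le E_\infty(N)\le CN^{-\beta}$.*

The network has about $N^2$ weights, so in part 1 each weight must carry about $\log N$ bits of the target. The usual device is bit extraction, which takes extra layers. We instead give each second-layer unit a random periodic pattern of small corrections. A polynomial gate switches the unit on at selected places where its pattern happens to be the correction that the target needs.

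Theorem 1 also removes the regularity assumptions from the qualitative statement.

**Corollary 1.** *(Two hidden layers are universal) Every continuous conditional density on $I^d$, possibly with zeros, is a uniform limit of densities of PNNs with two hidden layers.*

For joint densities, use one PNN of width $N$ with two hidden layers for each factor of $\nu(x)=\prod_{i=1}^d\nu(x_i|x_{<i})$.

**Corollary 2.** *(Exact rate for autoregressive models) Let $d\ge3$, and consider the joint densities whose $i$-th factor lies in $\mathcal H_i$ for every $i$. The worst-case value of $\inf_\theta\|\nu_\theta-\nu\|_1$ has exact order $(N^2\log N)^{-\beta/d}$. That of $\inf_\theta\mathrm{KL}(\nu\,\|\,\nu_\theta)$ has exact order $(N^2\log N)^{-2\beta/d}$.*

### 3.3 One Hidden Layer is Not Universal

A PNN with one hidden layer is $F_\theta=\sum_ia_i\sigma(\ell_i)$, normalized in the same way.

**Theorem 2.** *(The depth cannot be reduced) Let $d\ge2$ and $\delta>0$. There is a smooth positive conditional density $\nu$ such that every PNN with one hidden layer, of any width, satisfies*

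$$\sup_y\ \tfrac12\int_0^1|\nu_\theta(x|y)-\nu(x|y)|\,dx\ \ge\ 1-\delta .$$

## 4 Related Work

The closest work is Li and Kluger (2022), and we know of no earlier rate for their conditional model. Other results fall into three groups.

**Constraining the Signs** Daniels and Velikova (2010) prove that positive-weight networks approximate monotone functions. Mikulincer and Reichman (2022) do so with three hidden layers of threshold units. These results concern values and not derivatives. Neural autoregressive flows (Huang et al., 2018; De Cao et al., 2019) are universal density models, but they treat the conditioning variables with unconstrained weights.

**Mixing Simple Densities** Localization by softmax gates is standard for mixtures of experts (Jiang and Tanner, 1999; Norets, 2010), and our construction borrows it. Kruijer et al. (2010) reach high-order accuracy with a positive kernel by correcting the mixing density. We do the same, using the classical inversion of logistic convolution.

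**Counting Parameters** With unconstrained weights, Mhaskar (1996) obtains $N^{-\beta/d}$ from one hidden layer by emulating polynomials. Lemma 2 is a variant of his argument. Liu et al. (2026) obtain $N^{-2\beta/d}$ for smooth activations at depth six. For ReLU networks of large fixed depth, Shen et al. (2022) obtain the sharp order $(N^2\log N)^{-\beta/d}$ when $\beta\le1$, and Nagler (2026) treats higher smoothness. Gaining a logarithm by sharing short patterns goes back to Lupanov (1958).

Lower bounds for sigmoid networks with unbounded weights usually rest on the VC bound of Karpinski and Macintyre (1997); see Yarotsky and Zhevnerchuk (2020). For the present architecture that bound is $O(N^6)$, whereas we need a count of order $N^2\log N$. Bartlett and Williamson (1996) handle one hidden layer on a grid by exponentiating the parameters. We use their substitution and add an argument for the second layer and the normalization.

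## 5 Conclusion

Two hidden layers are necessary and sufficient for a PNN to approximate conditional densities, and for $d\ge3$ the worst-case error at that depth has exact order $(N^2\log N)^{-\beta/d}$. The logarithmic factors for $d\le2$ remain open. The construction uses very large and very small weights, and we make no claim about finding them by training.

## A Proofs

We use the following standard facts.

**(F1) Smoothing.** Fix an even smooth $\chi$, supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Let $S_K$ be the Fourier multiplier $\prod_l\chi(\omega_l/K)$. Then $\|g-S_Kg\|_\infty\le CK^{-\beta}\|g\|_{C^\beta}$.

**(F2) Bernstein's theorem.** Let $0<\tau\le1$. A function that is holomorphic and bounded by 1 within distance $\tau|J|$ of an interval $J$ is, on $J$, within $2\tau^{-1}(1+\tau)^{-n}$ of a polynomial of degree $n$.

**(F3) Trapezoidal rule** (Trefethen and Weideman, 2014). Let $g$ be holomorphic in $|\operatorname{Im}t|<a$, tend uniformly to zero at infinity, and have $L^1$ norm at most 1 on each horizontal line. Then $|\int g-h\sum_{n\in\mathbb Z}g(nh)|\le2/(e^{2\pi a/h}-1)$.

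**(F4) Entropy** (Kolmogorov and Tikhomirov, 1959). For $0<\varepsilon\le1$, a uniformly $\varepsilon$-separated subset of a fixed ball of $C^\beta([-2,2]^k)$ has at most $\exp(C\varepsilon^{-k/\beta})$ elements.

**(F5) Warren's bound** (in the form of Goldberg and Jerrum, 1995). A family of $m\ge n$ polynomials of degree at most $\Delta$ in $n$ real variables takes at most $(8e\Delta m/n)^n$ sign vectors in $\{-1,0,1\}^m$.

We also have $|(\log\sigma')'|\le1$ on $\mathbb R$, and

$$|\sigma'(a+ib)|=\frac1{2(\cosh a+\cos b)}\le2\sigma'(a)\qquad\text{if }|b|\le\max(\pi/2,\ |a|/3).\tag{1}$$

The logistic density $\kappa_s(t)=s^{-1}\sigma'(t/s)$ has Fourier transform $\pi s\omega/\sinh(\pi s\omega)$.

### A.1 A PNN Can Imitate a Gated Mixture of Logistics

*Proof.* (Lemma 1) The normalized function depends continuously on the $H_j$, so we may assume that

$$H_j=b_j+\sum_{i=1}^mh_{ji}\sigma(v_i\cdot y+c_i),\qquad v_i\ge0 .$$

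Adding the same large multiple of $\sum_i\sigma(v_i\cdot y+c_i)$ to every $H_j$ multiplies $f$ by a function of $y$, which normalization cancels. Hence we may assume $h_{ji}>0$.

Let $G_j$ be the nonnegative combination of the $m'$ units $\sigma(ux+c)$ with $G_j'=\varphi_j$, and set

$$F_\delta=\frac1n\sum_j\sigma\big(\delta G_j(x)+H_j(y)+\log\delta\big).$$

Since $\sigma'(z)=e^z(1+O(e^z))$, we have $n\delta^{-2}\partial_xF_\delta\to f$ uniformly as $\delta\to0$. The network $F_\delta$ has nonnegative weights. Pad it to the stated width, replace zero weights by sufficiently small positive ones, and rescale the output weights to sum to one. This changes its density arbitrarily little. ∎

*Proof.* (Lemma 2) For such a polynomial $Q$ and any fixed $\rho$, the function

$$e^{\delta\rho\sum_ly_l}\,Q\Big(\frac{e^{\delta\lambda_1(y)}-1}{\delta},\dots,\frac{e^{\delta\lambda_n(y)}-1}{\delta}\Big)$$

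tends uniformly to $Q(\lambda_1(y),\dots,\lambda_n(y))$ as $\delta\downarrow0$. It lies in the span of the $(D+1)^n$ functions $e^{v\cdot y}$ with $v=\delta(\rho\mathbf 1+\sum_im_i\lambda_i)$ and $0\le m_i\le D$. For large $\rho$ all these $v$ are positive. Finally, $e^T\sigma(v\cdot y-T)\to e^{v\cdot y}$ uniformly as $T\to\infty$. ∎

### A.2 The Upper Bound for $d\ge3$

In this subsection and the next, we regard $\nu\in\mathcal H_d$ as a $2\pi$-periodic function on $\mathbb R^d$ with $\nu\ge c$ and $\|\nu\|_{C^\beta}\le C$. To obtain it, extend $\log\nu$ to a $C^\beta$ function supported in $(-1,2)^d$, periodize, and exponentiate. It suffices to construct networks of width $O(N)$, since $N$ can then be rescaled by a constant.

We first separate $x$ from $y$.

**Lemma 3.** *For every large integer $K$ there are $O(K)$ pairs $(\varphi_i,f_i)$ such that*

$$\nu(x|y)=\sum_i\varphi_i(x)e^{f_i(y)}+O(K^{-\beta})\quad\text{on }I^d .$$

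*Here $\|f_i\|_{C^\beta(\mathbb R^k)}\le C_0$ for a constant $C_0$, and the $\varphi_i$ are nonzero nonnegative combinations of the same $O(K\log K)$ translates of $\kappa_{1/K}$.*

*Proof.* (Lemma 3) Apply to $\nu$, in the variable $x$, the multiplier $\chi(\omega/K)\sinh(\pi\omega/K)/(\pi\omega/K)$, and call the result $g$. This is convolution with a dilate of a fixed Schwartz function of integral one. Hence $\|g\|_{C^\beta}\le C$ and $g=\nu+o(1)\ge c$. By (F1), $\kappa_{1/K}*g=\nu+O(K^{-\beta})$. For $x\in I$, restricting the convolution integral to $t\in[-1,2]$ changes it by $O(e^{-K})$.

Cut $[-1,2]$ into intervals of length $1/K$. On each, replace $g(\cdot,y)$ by its interpolant of degree $r$ at $r+1$ equally spaced nodes. The error is $O(K^{-\beta})$. Expand each interpolant in the Bernstein basis of its interval. This gives $\sum_iB_i(t)g_i(y)$, with $O(K)$ terms and $B_i\ge0$.

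Each $g_i(y)$ is a combination of the values of $g(\cdot,y)$ at the nodes of one interval, with bounded coefficients that sum to one. These values differ by $o(1)$. So $g_i\ge c$ and $\|g_i\|_{C^\beta}\le C$, and we put $f_i=\log g_i$.

Let $\varphi_i(x)$ be the $n$-point Gauss quadrature of $\int B_i(t)\kappa_{1/K}(x-t)\,dt$ on the interval of $B_i$. The rule has positive weights and is exact in degree $2n-1$. By (1), the integrand extends holomorphically, with bound $CK$, to distance $1/K$ from the interval. By (F2), the quadrature error is $O(2^{-n})$. Take $n=\lceil(\beta+1)\log_2K\rceil$. ∎

The next lemma is the main construction.

**Lemma 4.** *Let $d\ge3$, let $N$ be large, and put $K=\lceil(N^2\log N)^{1/d}\rceil$. There are a space $V$ of cost $O(N)$ and a positive function $Z$ on $I^k$ with the following property. Whenever $\|f\|_{C^\beta(\mathbb R^k)}\le C_0$, there are $O(N/K)$ functions $H_j\in V$ such that*

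$$\sum_je^{H_j(y)}=Z(y)\,e^{f(y)}\big(1+O(K^{-\beta})\big)\quad\text{on }I^k.$$

*Proof.* (Lemma 4)

**Step 1: Scales.** Put $\gamma=1/(4d^2)$, and let $c_0>0$ be a small constant, fixed in Step 2. Choose $h$ with $1/h$ an integer and

$$\tfrac12c_0\log K\le(Kh)^k\le c_0\log K .$$

Set

$$P=\lceil K^\gamma\rceil,\quad w=4Ph,\quad D=\lceil N^{1/k}\rceil,\quad R=\lceil1/(Dw)\rceil,\quad \Lambda=Rw .$$

Because $d\ge3$, for large $N$ we have $K\le N^{3/4}$ and $K/D\ge\frac12N^{(d-2)/(dk)}\ge K^{4\gamma}$. It follows that $K^\gamma\le R\le K$ and $1/D\le\Lambda\le2/D$.

Call the points of $h\mathbb Z^k\cap I^k$ *sites*. There are at most $K^k$ of them, and each has a unique expansion

$$q=ha+4hu+wb+\Lambda B$$

with $a\in\{0,\dots,3\}^k$, $u\in\{0,\dots,P-1\}^k$, $b\in\{0,\dots,R-1\}^k$ and $B\in\{0,\dots,D\}^k$. Call $(a,b)$ its *class*, $u$ its *position*, and $B$ its *address*.

Give each class $2P^k$ *units* $j$. Each unit will produce one $H_j$. The total number of units is

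$$2(4PR)^k=2(\Lambda/h)^k\le\frac{CK^k}{N\log K}\le\frac{CN}{K}.$$

**Step 2: A codebook.** Let $T_q$ be the Taylor polynomial of $f$ at $q$ of degree $r$. Fix a smooth $\zeta$, supported in $[-3/2,3/2]^k$ and equal to 1 on $[-1,1]^k$. By Taylor's theorem, the functions

$$\rho_q(t)=\zeta(t)\,h^{-\beta}(f-T_q)(q+ht)$$

have $C^\beta$ norm at most a constant independent of $c_0$. Let $\mathcal C$ be a maximal $(Kh)^{-\beta}$-separated subfamily. By (F4), $|\mathcal C|\le\exp(C(Kh)^k)\le P$ if $c_0$ is small enough. For each site choose $\psi_q\in\mathcal C$ within $(Kh)^{-\beta}$ of $\rho_q$. Then

$$\big|f(y)-T_q(y)-h^\beta\psi_q((y-q)/h)\big|\le K^{-\beta}\qquad\text{if }|y-q|_\infty\le h.\tag{2}$$

**Step 3: Matching sites to units.** For every unit $j$ and position $u$, draw $\psi_{j,u}$ independently and uniformly from $\mathcal C$.

Fix a class and an address, and go through their sites in order. Assign the site $q$ at position $u$ to the first unit $j$ of the class that has $\psi_{j,u}=\psi_q$ and has not yet been used at this address. At least $P^k$ units are unused, and the draws at position $u$ are independent of the earlier choices at this address. So this step fails with probability at most $(1-1/P)^{P^k}\le e^{-P}$, as $k\ge2$.

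Since $K^ke^{-P}<1$, some outcome has no failure. Fix it. Every site is now assigned to one unit, and each unit holds at most one site at each address.

**Step 4: The periodic part.** For a unit $j$ of class $(a,b)$, put

$$\Gamma_j(y)=h^\beta\sum_u\sum_{n\in\mathbb Z^k}\psi_{j,u}(y/h-a-4u-4Pn).$$

The summands have supports at least $h$ apart. Thus $\|\Gamma_j\|_{C^\beta}\le C$, and $\Gamma_j$ is $w$-periodic in each coordinate. If $j$ holds $q$, then

$$\Gamma_j(y)=h^\beta\psi_q((y-q)/h)\qquad\text{for }|y-q|_\infty\le h.\tag{3}$$

By (F1), $S_K\Gamma_j=\Gamma_j+O(K^{-\beta})$. This is a trigonometric polynomial with bounded coefficients and frequencies $\omega\in(2\pi/w)\mathbb Z^k\cap[-2K,2K]^k$. There are $O(P^k\log K)$ such frequencies. Replace each $\cos(\omega\cdot y)$ and $\sin(\omega\cdot y)$ by its Taylor polynomial in $\omega\cdot y$ of degree $12kK$, which has error at most $2^{-K}$ on $I^k$. We obtain $\widetilde\Gamma_j=\Gamma_j+O(K^{-\beta})$ on $I^k$.

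Apply Lemma 2 to each frequency separately. All the $\widetilde\Gamma_j$ lie in one space, independent of $f$, of cost $O(KP^k\log K)$. This is $O(N)$, because $k\gamma\le1/4$ and $N\ge K^{4/3}$.

**Step 5: The gate.** Put $\lambda=K/h^2$, and fix a unit $j$ of class $(a,b)$. For $B\in\{-1,\dots,D\}^k$, define

$$Q_B(y)=\begin{cases}T_q(y)-\lambda|y-q|^2&\text{if $j$ holds a site $q$ with address }B,\\-kK&\text{otherwise.}\end{cases}$$

Then $|Q_B|\le K^4$ on $I^k$. Write $t=(y-wb)/\Lambda\in[-1,D]^k$.

Let $s$ be a Taylor polynomial of $\sin(\pi z)/(\pi z)$, of degree $O(D)$, with error at most $2^{-D}$ on $[-D-1,D+1]$. This error is smaller than any fixed power of $1/K$. Fix an even integer $J$ with $\gamma J/4\ge k+\beta+5$, and let $L=1-(1-s^J)^J$. On that interval $L$ is bounded, and

$$L(z)=\mathbf 1_{n=0}+O(R^{-J/2})\qquad\text{if }n\in\mathbb Z,\ |z-n|\le R^{-1/2}.$$

Define

$$\Pi_j(y)=\sum_BQ_B(y)\prod_{l=1}^kL(t_l-B_l)\ -\ \sum_{l=1}^k\big(R^{3/4}\,t_l\,s(t_l)\big)^J .$$

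This polynomial has degree $O(D)$ in each coordinate. By Lemma 2, all the $\Pi_j$ lie in one space of cost $O(D^k)=O(N)$.

The first sum is $O(K^{k+4})$ on $I^k$, and it equals $Q_B+O(K^{-\beta})$ when $|t-B|_\infty\le R^{-1/2}$. The second sum is nonnegative, and $t_ls(t_l)=\sin(\pi t_l)/\pi+O(D2^{-D})$. It is therefore $O(R^{-J/4})$ when $|t-B|_\infty\le2/R$. When some coordinate of $t$ is farther than $R^{-1/2}$ from $\mathbb Z$, it is at least $2^{-J}R^{J/4}\ge cK^{k+5}$. Consequently:

- (i) If $|t-B|_\infty\le2/R$, then $\Pi_j(y)=Q_B(y)+O(K^{-\beta})$.
- (ii) For every $y\in I^k$, either $\Pi_j(y)\le-kK$, or $\Pi_j(y)\le Q_B(y)+1$ for some $B$.

**Step 6: Summation.** Let $V$ be the sum of the spaces in Steps 4 and 5, and put

$$H_j=\Pi_j+\widetilde\Gamma_j,\qquad Z(y)=\sum_qe^{-\lambda|y-q|^2}.$$

A site nearest to $y$ is nearest in each coordinate, and is within $h/2$ of $y$ in each coordinate. Comparing with its term in $Z$ gives

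$$e^{-kK}\le e^{-3K/4}Z(y),\qquad e^{-\lambda|y-q|^2}\le e^{-3K/4}Z(y)\quad\text{if }|y-q|_\infty>h.\tag{4}$$

Call $j$ *active* at $y$ if it holds a site $q$ with $|y-q|_\infty\le h$. The sites held by one unit are at least $\Lambda-w>2h$ apart in $|\cdot|_\infty$. So the active units correspond bijectively to the sites with $|y-q|_\infty\le h$.

For an active unit, the address $B$ of its site satisfies $|t-B|_\infty\le(w+h)/\Lambda\le2/R$. Then (i), (2) and (3) give

$$H_j(y)=f(y)-\lambda|y-q|^2+O(K^{-\beta}).$$

For an inactive unit, (ii), (4) and the boundedness of $T_q$ and $\widetilde\Gamma_j$ give $e^{H_j(y)}\le Ce^{-3K/4}Z(y)$. By (4), the sites with $|y-q|_\infty>h$ make up a fraction at most $K^ke^{-3K/4}$ of $Z(y)$. Summing over the units proves the lemma. ∎

*Proof.* (Theorem 1, upper bound for $d\ge3$) Apply Lemma 4 to each $f_i$ from Lemma 3. Since the $\varphi_i$ are nonnegative and $Z$ is the same for all $i$,

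$$\sum_{i,j}\varphi_i(x)e^{H_{ij}(y)}=Z(y)\big(\nu(x|y)+O(K^{-\beta})\big).$$

After normalization this is $\nu+O(K^{-\beta})$. Lemma 1 applies with $m=O(N)$, $m'=O(K\log K)=O(N)$ and $n=O(K)\cdot O(N/K)=O(N)$. ∎

### A.3 The Upper Bound for $d\le2$

*Proof.* (Theorem 1, upper bound for $d\le2$) Let $K$ be a power of two with $N\le K<2N$. Put $g=S_K\nu$ and $\tau=\beta\log K/(10K)$.

Write $g=\sum_Lg_L$ over $L=1,2,4,\dots,K$, where $g_1=S_1\nu$ and $g_L=S_L\nu-S_{L/2}\nu$. The term $g_L$ has degree at most $2L$ in each variable and is $O(L^{-\beta})$. Suppose all coordinates of $z\in\mathbb C^d$ have imaginary part at most $\tau$ in absolute value. Bernstein's inequality for derivatives, applied in the Taylor series, gives

$$|g_L(z)-g_L(\operatorname{Re}z)|\le CL^{-\beta}(e^{4L\tau}-1).$$

The terms with $L\le\sqrt K$ sum to $O(\sqrt K\tau)$, and the others sum to $O(K^{-\beta/2+2\beta/5})$. Both tend to zero. Hence $\operatorname{Re}g\ge c$ and $|g|\le C$ at all such $z$.

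Put $s=\tau/(2\pi)$ and

$$\tilde g(t,y)=\frac1\tau\int_{-\tau/2}^{\tau/2}g(t+i\xi,y)\,d\xi .$$

This average is the multiplier $\sinh(\pi s\omega)/(\pi s\omega)$. So $\tilde g$ is real at real points and $\kappa_s*\tilde g=g$. Also $\operatorname{Re}\tilde g\ge c$ and $|\tilde g|\le C$ for $|\operatorname{Im}t|\le\tau/2$ and $|\operatorname{Im}y|\le\tau$.

By (1), we may apply (F3) to $t\mapsto\tilde g(t,y)\kappa_s(x-t)$ with $a=\tau/4$ and $h=1/(7K)$. The nodes outside $[-1,2]$ contribute $O(e^{-1/s})$, so

$$\nu(x|y)=\sum_{nh\in[-1,2]}h\,\kappa_s(x-nh)\,\tilde g(nh,y)+O(K^{-\beta})\quad\text{on }I^d.$$

For $d=1$ the coefficients are positive constants. For $d=2$, each $\log\tilde g(nh,\cdot)$ is holomorphic and bounded in $|\operatorname{Im}y|<\tau$. By (F2), it is within $K^{-\beta}$ of a polynomial of degree $O(K)$ on $I$. In both cases Lemmas 1 and 2 give a PNN of width $O(K)$ with error $O(K^{-\beta})$. ∎

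### A.4 The Lower Bounds

Let $G=(2K)^{-1}\{0,\dots,2K\}^d$. For a PNN with $f=\partial_xF_\theta$, define the *contrast*

$$X_\theta(\xi,\xi')=\frac{f(\xi)-f(\xi')}{f(\xi)+f(\xi')} .$$

If $\xi$ and $\xi'$ have the same $y$, the contrast is unchanged when $f$ is replaced by $\nu_\theta$.

**Lemma 5.** *Let $N$ be large and $K\le N^3$. The PNNs of width $N$ can be divided into at most $\exp(CN^2\log N)$ types, so that the contrasts of two networks of the same type differ by at most $CK^{-\beta}/N$ on $G\times G$.*

*Proof.* (Lemma 5) Put $\eta=1/\lceil N^3K^\beta\rceil$ and $A_{ji}=\log(a_jw_{ji}u_i)$. Consider the quantities

$$z_j(\xi),\qquad\ell_i(\xi),\qquad\big(A_{ji}\pm z_j(\xi)\pm\ell_i(\xi)\big)-\big(A_{j'i'}\pm z_{j'}(\xi')\pm\ell_{i'}(\xi')\big)\tag{5}$$

for all indices, all signs, and all $\xi,\xi'\in G$. The type of a network records the sign of each quantity minus $n\eta$, for all integers $|n|\le\eta^{-2}$.

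To count types, treat the $O(N^2)$ numbers

$$A_{ji},\ w_{ji},\ b_j,\ u_i,\ v_{il},\ c_i,\ e^{u_i/2K},\ e^{v_{il}/2K},\ e^{c_i}$$

as independent variables. This can only increase the count. For $\xi\in G$, $\ell_i(\xi)$ is linear in these variables and $e^{\ell_i(\xi)}$ is a monomial of degree $O(K)$. So $z_j(\xi)$ is rational, with denominator $\prod_i(1+e^{\ell_i(\xi)})$, which is positive for every actual network. After clearing denominators, a type is a sign vector of at most $N^C$ polynomials of degree $O(NK)$. The bound on the number of types follows from (F5).

Next write $\sigma'(t)=e^{-|t|}\mu(t)$, where $\mu(t)=(1+e^{-|t|})^{-2}\in[1/4,1]$. Then

$$f(\xi)=\sum_{j,i}e^{Y_{ji}(\xi)}\mu(z_j(\xi))\,\mu(\ell_i(\xi)),\qquad Y_{ji}=A_{ji}-|z_j|-|\ell_i| .$$

Take two networks of the same type. Each quantity in (5) either differs between them by at most $\eta$, or has the same sign and absolute value above $1/\eta$ in both. So their factors $\mu$ agree to $O(\eta)$. The signs of $z_j$ and $\ell_i$ agree on $G$, so any difference of two values of $Y$ is the same quantity from (5) in both networks.

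Fix $\xi,\xi'$, and for each network let $Y^*$ be the largest of all the $Y_{ji}(\xi)$ and $Y_{ji}(\xi')$. It is attained at the same index and point in both. The numbers $e^{Y_{ji}-Y^*}\le1$ therefore agree to $O(\eta)$. Hence $e^{-Y^*}f(\xi)$ and $e^{-Y^*}f(\xi')$ each agree between the networks to $O(N^2\eta)$. Their sum is at least $1/16$ in both, so the contrasts agree to $O(N^2\eta)$. ∎

*Proof.* (Theorem 1, lower bound for $d\ge2$) It suffices to treat $p=1$. Let $K=\lceil C_1(N^2\log N)^{1/d}\rceil$, with $C_1$ chosen below. For large $N$ we have $K\le N^3$.

Fix a smooth $\psi_0$ with values in $[0,1]$, supported in $(0,1/2)^d$ and equal to 1 on $U=[1/8,3/8]^d$. Put $\psi(t)=\psi_0(t)-\psi_0(t-e_1/2)$, where $e_1$ is the $x$ direction. For signs $\omega_n$ indexed by $n\in\{0,\dots,K-1\}^d$, let

$$\nu_\omega(\xi)=1+\varepsilon\sum_n\omega_n\psi(K\xi-n),\qquad\varepsilon=c_1K^{-\beta}.$$

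For a small constant $c_1$, every $\nu_\omega$ lies in $\mathcal H_d$.

Suppose that every $\nu_\omega$ has a PNN with $\|\nu_\theta-\nu_\omega\|_1\le4^{-d}\varepsilon/20$. By averaging, there is $t\in U$ for which the absolute errors at the points $(n+t)/K$ and $(n+t+e_1/2)/K$ sum to at most $K^d\varepsilon/20$. For at least nine tenths of the $n$, both errors are then at most $\varepsilon/2$. The target values at these two points are $1+\omega_n\varepsilon$ and $1-\omega_n\varepsilon$.

Translate the input by $t/K$, which changes only the first-layer biases. We obtain a PNN $\theta'$ with

$$\omega_n\,X_{\theta'}\big(n/K,\ (n+e_1/2)/K\big)\ge\varepsilon/3$$

for at least nine tenths of the $n$.

Fix one representative of each type. By Lemma 5, for large $N$ the representative of the type of $\theta'$ has contrast of sign $\omega_n$ at these $n$. So the sign vectors of the representatives cover $\{\pm1\}^{K^d}$ by Hamming balls of radius $K^d/10$. Each such ball has at most $2^{K^d/2}$ points. Therefore $2^{K^d/2}\le\exp(CN^2\log N)$, with $C$ independent of $C_1$. This is false when $C_1$ is large. ∎

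*Proof.* (Theorem 1, lower bound for $d=1$) Let $K\ge N$ be an integer, $\eta=K^{-\beta-2}$ and $T=2\log(1/\eta)$. The cdf $\Phi$ of a PNN is a convex combination of the increasing functions

$$\Phi_j(x)=\frac{\sigma(z_j(x))-\sigma(z_j(0))}{\sigma(z_j(1))-\sigma(z_j(0))}.$$

Delete from $I$ the zeros of the $\ell_i$ and the points where some $\Phi_j$ equals $\eta$ or $1-\eta$. An open interval $J$ of length at least $1/(3N+1)$ remains. Let $x_0$ be its midpoint, and let $\Delta_j$ be the increment of $z_j$ on $J$.

For complex $\zeta$ with $|\zeta-x_0|\le|J|/8$, we have $|\operatorname{Im}\ell_i(\zeta)|\le|\operatorname{Re}\ell_i(\zeta)|/3$. Also $\sigma'(\ell_i)$ is monotone on $J$, so the increment of $\sigma(\ell_i)$ on $J$ is at least $\frac38|J|\,u_i\sigma'(\operatorname{Re}\ell_i(\zeta))$. By (1) and the positivity of the weights, $z_j$ is holomorphic on this disc and $|z_j'|\le6\Delta_j/|J|$ there.

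On $J$, either $\Phi_j$ is within $\eta$ of a constant, or $\eta<\Phi_j<1-\eta$. In the second case $\sigma(z_j)$ and $1-\sigma(z_j)$ each vary on $J$ by a factor of at most $1/\eta$, so $\Delta_j\le T$. On the disc of radius $\rho=|J|/(8T)$ about $x_0$ we then have $|z_j-z_j(x_0)|\le m_j:=\min(\Delta_j,1)$. Hence

$$|\sigma(z_j)-\sigma(z_j(x_0))|\le2e\,m_j\,\sigma'(z_j(x_0))$$

on that disc. The denominator of $\Phi_j$ is at least $e^{-1}m_j\sigma'(z_j(x_0))$. So $|\Phi_j|\le1+2e^2$ on the disc.

Truncating Taylor series now gives a polynomial $Q$ of degree $O(\log K)$ with $|\Phi-Q|\le C\eta$ on $[x_0-\rho/2,\ x_0+\rho/2]$.

Take $\nu=1+\varepsilon\sin(2\pi Kx)$ with $\varepsilon=c_1K^{-\beta}$. It lies in $\mathcal H_1$ for small $c_1$. Suppose $\|\nu_\theta-\nu\|_\infty\le\varepsilon/2$. Then the increments of $\Phi(x)-x$ on the intervals $[n/2K,(n+1)/2K]$ alternate in sign and have size at least $c\varepsilon/K$, which is much larger than $\eta$. So $Q'-1$ changes sign at least $2K\rho-3$ times. Since $\rho\ge c/(N\log K)$, this forces $K\le CN\log^2K$. That is false for $K=\lceil C_1N\log^2N\rceil$ when $C_1$, and then $N$, are large. ∎

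### A.5 Universality and Joint Densities

*Proof.* (Corollary 1) Approximate the density uniformly by strictly positive polynomials, and normalize these in $x$. The results converge uniformly to the density, and each lies in $\mathcal H_d$ for some $M$. Apply Theorem 1. ∎

*Proof.* (Corollary 2) Write $\nu_i$ for the $i$-th factor and put $\varepsilon=(N^2\log N)^{-\beta/d}$. Since $d\ge3$, Theorem 1 gives $\|\nu_{\theta_i}-\nu_i\|_\infty\le C\varepsilon$ for every $i\le d$. Replacing the factors one at a time bounds the joint $L^1$ error by the sum of these errors. For large $N$ we have $\nu_{\theta_i}\ge1/(2M)$. The chain rule and the bound of KL by the $\chi^2$ divergence then give $\mathrm{KL}(\nu\,\|\,\nu_\theta)\le C\varepsilon^2$.

For the lower bound, take the first $d-1$ factors uniform, so that $\nu=\nu_d$. Let $m_\theta$ be the model's marginal density of the first $d-1$ coordinates. Marginalization does not increase $L^1$ distance, so

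$$\|\nu_d-\nu_{\theta_d}\|_1\le\|\nu_d-m_\theta\nu_{\theta_d}\|_1+\|m_\theta-1\|_1\le2\|\nu-\nu_\theta\|_1 .$$

Theorem 1 with $p=1$ gives the $L^1$ lower bound, and Pinsker's inequality gives the KL lower bound. ∎

### A.6 One Hidden Layer is Not Universal

*Proof.* (Theorem 2) We may assume $d=2$, by using a target that depends on one conditioning coordinate and fixing the others. For $0<\eta\le1/12$, let

$$g(x,y)=x-\tfrac13-\tfrac13y^2,\qquad S=\{(x,y)\in I^2:|g(x,y)|\le\eta\}.$$

Since $S\subset[1/4,3/4]\times I$, every line that meets $S$ has length at least $1/4$ in $I^2$.

Every line has length at most $C\sqrt\eta$ in $S$. To see this, let $(a,b)$ be its unit direction. If $|b|\ge1/2$, then $g$ is a quadratic along the line, with second derivative of size at least $1/6$. If $|b|<1/2$, the first derivative of $g$ along the line has size at least $\sqrt3/2-1/3$ inside $I^2$.

The function $f=\partial_xF_\theta=\sum_ia_iu_i\sigma'(\ell_i)$ is a sum of positive terms, each constant on a family of parallel lines. Fubini's theorem, applied to each term, gives $\int_Sf\le C\sqrt\eta\int_{I^2}f$. Let $S_y$ be the section of $S$ at $y$, and let $Z(y)=\int_0^1f\,dx$. The inequality reads

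$$\int_0^1Z(y)\int_{S_y}\nu_\theta(x|y)\,dx\,dy\le C\sqrt\eta\int_0^1Z(y)\,dy .$$

So for some $y$, the density $\nu_\theta(\cdot|y)$ gives $S_y$ mass at most $C\sqrt\eta$.

Let $\psi$ be a smooth probability density supported in $[-\eta,\eta]$, and put $\nu=\eta+(1-\eta)\psi(g)$. This is a smooth positive conditional density, and it gives $S_y$ mass at least $1-\eta$ for every $y$. Choosing $\eta$ with $\eta+C\sqrt\eta\le\delta$ completes the proof. ∎
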